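# The Price of Self-Excitation in Change-Point Detection and Region Localization for Spatio-Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much self-excitation delays the detection of a base-rate change confined to an unknown region of a spatio-temporal Hawkes process. As the branching ratio $\alpha$ tends to one, the answer has a phase transition in one explicit index $\rho$, built from the kernel, the base rates and the region. For $\rho>1$, the optimal delay at a large average run length $A$ has order $(1-\alpha)^{-1}\log A$. For $\rho<1$, it is asymptotic to $c(1-\alpha)^{-\rho}\log A+h/(1-\alpha)$, with $h$ explicit. In this phase the delay is asymptotically independent of $A$ over an exponentially wide range, and enlarging a change can make it polynomially harder to detect. One CUSUM-type rule attains the optimum for every Borel region of positive area and recovers the region with Jaccard index tending to one. We also find the optimal order of delay when only an envelope of the triggering dynamics is known. A likelihood-free rule attains it, and this ignorance costs at most a constant factor if and only if $\rho<1$.

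## I. Introduction

Sequential change-point detection rests on one law. To keep the mean time to a false alarm above $A$, one must accept a delay of about $(\log A)/I$, where $I$ is the Kullback–Leibler information per unit time [2]–[5]. For event data this law leaves much unexplained. Earthquakes, crimes and infections trigger further events [10], and when triggered events dominate a catalog it is unclear how much evidence about the background survives.

Zhou, Xie and Zhu [1] posed the problem of detecting such a change while localizing it in continuous space, and proposed a likelihood-free statistic built on local inter-arrival times. For a Hawkes process with an exponential kernel, they found that its drift is discounted by $1-\alpha$. In their experiments, strong spillover degraded both delay and localization for every method tested. They asked how the kernel affects detection in general. Behind this lie three questions about *all* procedures. What delay does self-excitation force? Does it blur the change region? What is lost by not modeling it?

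Two difficulties arise. (i) Information can come mainly from rare periods in which activity almost dies out, and these are invisible to mean-field approximations. (ii) The mixing time diverges as $\alpha\to1$, so the law of large numbers behind the classical theory need not hold on the time scale of detection.

We address both through uniform estimates for the Laplace transform of a cluster. These give the information rate, together with an exact Wald identity whose boundary term measures the wait for a quiet period. The paper makes three contributions.

1. We find the optimal delay, including its leading constant, as $\alpha\to1$ and $A\to\infty$ jointly. The kernel need not be separable, Markovian or translation invariant. Below an explicit threshold, the classical law fails by an unbounded factor over a wide range of $A$.
2. We give a rule that attains this delay without knowing the region and localizes the region consistently at the alarm.
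3. We determine the order of the unavoidable cost of unknown triggering dynamics, and attain it with a rule that only counts events in quiet periods.

Section II discusses earlier work, Section III sets up the problem, and Section IV describes the procedure. Section V states the results, which are proved in the appendix.

## II. Related Works

Three bodies of work bear on our results.

*a) Classic Change Detection and Localization:* The logarithmic delay law is due to Lorden [3] and Pollak [4]. Lai [5] extended it to a fixed dependent model. Nikiforov [6] studied isolation among finitely many alternatives, and Fellouris and Sokolov [7] studied CUSUM rules maximized over subsets of sensors. We borrow Lai's change-of-measure argument and window-limited design, and the maximization over subsets. Wald identities with a boundary correction are known for Markov random walks [8]. Here the model degenerates, and the correction can be the leading term.

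*b) Change Detection for Point Processes:* Likelihood-based procedures for Hawkes networks appear in [11], [12], and changes in productivity are studied in [13]. The closest work is [1], whose formulation and performance measures we adopt. Its guarantees concern one statistic, and its Jaccard bound retains an error set by a neighborhood radius. We know of no earlier determination of the optimal delay that remains valid as $\alpha\to1$.

*c) Nearly Critical Processes:* Jaisson and Rosenbaum [14] showed that nearly critical temporal Hawkes processes rescale to a square-root diffusion. Space-time limits are developed in [19], also through cluster Laplace transforms. In the temporal case, our threshold $\rho=1$ is Feller's condition for that diffusion to reach zero [15]. Its role in estimating the diffusion's drift is known [16], [17]. Kanazawa and Sornette [18] found the same index in a power law for the temporal Hawkes intensity. For heavy-tailed temporal kernels, Herrera-Marín [20] showed that the base rate can be learnable when the distance to criticality is not. The temporal index is therefore not new. Our contribution is the optimal theory of detection and localization that it governs.

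## III. Problem Setup and Preliminaries

### A. Spatio-Temporal Hawkes Processes

Events $(t_j,s_j)$ occur in $(0,\infty)\times\mathcal S$, where $\mathcal S=[0,1]^2$, and have counting measure $\mathbb N$. The conditional intensity is
$$\lambda(t,s)=\mu(t,s)+Z_t(s),\qquad Z_t(s)=\alpha\sum_{t_j<t}\kappa(t-t_j,s,s_j).$$

**Assumption 1.** There are constants $\beta,c_\kappa,C_\kappa>0$ and a profile $k\ge0$, with $k(0)=k(0+)=1$ and $e^{\beta r}k(r)$ nonincreasing, such that
$$c_\kappa k(r)\le\kappa(r,s,s')\le C_\kappa k(r).$$

Thus $Z_t(s)$ is comparable to the *activity* $X_t=\sum_{t_j<t}k(t-t_j)$.

Write $\langle f,g\rangle=\int_{\mathcal S}fg$ and $(\kappa_rf)(s)=\int\kappa(r,s',s)f(s')\,ds'$, and let $\mathcal K=\int_0^\infty\kappa_r\,dr$. We scale $\kappa$ so that $\mathcal K$ has spectral radius one. Then $\alpha$ is the branching ratio, and we put $\varepsilon=1-\alpha\in(0,1/2]$.

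The kernel of $\mathcal K$ lies between two positive constants. By Jentzsch's theorem [21], there are functions $\phi,\pi$, also between positive constants, with $\mathcal K\phi=\phi$ and $\mathcal K^*\pi=\pi$. We normalize them and define the mean triggering lag by
$$\langle\pi,\phi\rangle=\langle\pi,\phi^2\rangle=1,\qquad m=\int_0^\infty r\langle\pi,\kappa_r\phi\rangle\,dr .$$

**Example 1 (Common kernels).** Assumption 1 covers the kernel $\beta\exp(-\beta\sqrt{r^2+|s-s'|^2})$ of [1]. It also covers any positive continuous spatial kernel multiplied by an exponential, half-Gaussian, boxcar or exponentially tapered Omori profile.

**Example 2 (Equal productivity).** If $\int\kappa(r,s,s')\,ds$ does not depend on $s'$, it is a probability density in $r$ with mean $m$, and $\phi\equiv1$.

### B. Problem Setup for Spatio-Temporal Detection

Fix distinct $\mu_0,\mu_1>0$ and a Borel set $\Omega\subseteq\mathcal S$ of positive area. The base rate is $\mu_0$ until an unknown time $\tau$. Afterwards it is $\mu_\Omega=\mu_0+(\mu_1-\mu_0)\mathbf 1_\Omega$. We denote the law by $\mathbb P_\tau$, with $\tau=\infty$ meaning no change.

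A possibly randomized stopping time $\nu$ has average run length (ARL) $\mathbb E_\infty\nu$ and expected detection delay
$$\mathrm{EDD}(\nu)=\sup_{\tau\ge0}\mathbb E_\tau[\nu-\tau\mid\nu>\tau],$$
where the supremum is over $\tau$ with $\mathbb P_\infty(\nu>\tau)>0$. Localization is measured by the Jaccard index $J(\hat\Omega,\Omega)=|\hat\Omega\cap\Omega|/|\hat\Omega\cup\Omega|$.

For an integer $A\ge21$, put $L=\log A$. The optimal delay is
$$D^*=\inf\{\mathrm{EDD}(\nu):\mathbb E_\infty\nu\ge A\}.$$
Rules in this infimum may use knowledge of $\Omega$.

To describe unknown dynamics, fix $\bar C>C_\kappa$. Let $\mathcal N$ contain all laws whose predictable intensity satisfies $\mu_0\le\lambda(t,s)\le\mu_0+\bar CX_t$. These laws may be nonlinear and nonstationary. Let $D^{\rm free}$ be the infimum of $\mathrm{EDD}(\nu)$ over rules satisfying
$$\mathbb P(\nu\le t)\le t/(4A)\qquad\text{for all }t\ge1\text{ and }\mathbb P\in\mathcal N. \tag{1}$$
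Taking $t=2A$ shows that (1) implies an ARL of at least $A$.

### C. The Classic Benchmark

Let $\mathrm{KL}(a\|b)=a\log(a/b)-a+b$. The instantaneous and stationary information rates are
$$\iota_t=\int_\Omega\mathrm{KL}\big(\mu_1+Z_t(s)\,\big\|\,\mu_0+Z_t(s)\big)\,ds,\qquad I=\lim_{t\to\infty}\mathbb E_0\,\iota_t .$$
The classical theory predicts $D^*\sim L/I$. We will see that both $I$ and the validity of this prediction depend on
$$\rho=2m\langle\mu_\Omega,\phi\rangle,\qquad \rho_0=2m\langle\mu_0,\phi\rangle .$$
In Example 2, $\rho$ is twice the expected number of post-change background events in one mean lag.

## IV. Methodology

### A. Spatio-Temporal CUSUM Statistic

Given a predictable gate $g_t\in\{0,1\}$ and working intensities $\tilde\lambda_0,\tilde\lambda_1$, define the event score $\Delta=g\log(\tilde\lambda_1/\tilde\lambda_0)$. The evidence for a change in a set $Q$ during $(l,t]$ is
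$$\ell_{l,t}(Q)=\int_{(l,t]\times Q}\Delta\,d\mathbb N-\int_l^t\!\!\int_Q g\,(\tilde\lambda_1-\tilde\lambda_0)\,ds\,dr .$$
Divide $\mathcal S$ into $n=\lceil L^{1/8}\rceil^2$ equal square cells $Q$. With $l$ ranging over nonnegative integers, set
$$W_t=\max_{t-A\le l\le t}\sum_Q\ell_{l,t}(Q)^+,\qquad \gamma=L+L^{0.9}+n\log2 .$$
The sum equals the maximum of $\ell_{l,t}$ over all unions of cells.

### B. Two Scores

The **likelihood score** uses $g\equiv1$ and $\tilde\lambda_i=\mu_i+Z$.

The **quiet score** uses $g_t=\mathbf 1\{\bar CX_t\le\eta\}$, where $\eta=|\mu_1-\mu_0|/2$. Its working intensities are the constants obtained from $(\mu_0,\mu_1)$ by adding $\eta$ to the smaller one. It needs only the event counts in quiet periods and the length of those periods. It uses the envelope $\bar Ck$, but neither $\kappa$ nor $\alpha$.

### C. Proposed Algorithm

**Algorithm 1.**

1. Stop at $\nu=\inf\{t:W_t\ge\gamma\}$.
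2. Put $\chi_t=g_t/(1+X_t)$ and $\Gamma_t=\int_0^t\chi_r\,dr$. Let $\hat t$ be the last time with $\Gamma_\nu-\Gamma_{\hat t}\ge L^{3/4}$, or $0$ if there is none.
3. Return $\nu$ and $\hat\Omega=\bigcup\{Q:\ell_{\hat t,\nu}(Q)>0\}$.

The clock $\Gamma$ runs slowly during cascades, so the region is estimated from a prescribed amount of information.

## V. Theoretical Results

The kernel, base rates, region and envelope are fixed. Constants $c,C$ and the relation $\asymp$ may depend on them, but not on $\alpha$, $A$ or $\tau$. We begin with false alarms.

**Lemma 1 (False alarm rate).** *With either score, Algorithm 1 has ARL at least $A$. With the quiet score it satisfies (1).*

Next we determine how much information survives self-excitation.

**Theorem 1 (Information rate).** *Let $c'_\Omega=m(\mu_1-\mu_0)^2\int_\Omega ds/\pi(s)$. As $\alpha\to1$,*
$$I\sim\begin{cases}c_\Omega\,\varepsilon^{\rho},&\rho<1,\\ c'_\Omega\,\varepsilon\log(1/\varepsilon),&\rho=1,\\ c'_\Omega\,\varepsilon/(\rho-1),&\rho>1,\end{cases}$$
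*where $c_\Omega\in(0,\infty)$ is a constant.*

Typical activity has order $1/\varepsilon$ and yields information at rate $\varepsilon$. Quiet periods yield information at a constant rate, and occupy a fraction of time of order $\varepsilon^\rho$. A discount of $1-\alpha$ is therefore correct exactly when $\rho>1$.

The remaining results concern any joint limit in which
$$\varepsilon\to0,\qquad \varepsilon A\to\infty,\qquad\text{and, if }\rho\ge1,\quad L/\log^2(1/\varepsilon)\to\infty. \tag{2}$$
For $\rho<1$, this asks only that the ARL be much longer than the relaxation time $1/\varepsilon$. In that case define
$$h=m\int_0^1\frac{v^{-\rho}(1-v^{\rho_0})}{1-v}\,dv=m\big[\psi(1-\rho+\rho_0)-\psi(1-\rho)\big],$$
where $\psi$ is the digamma function. For $\rho\ge1$ put $h=0$.

**Theorem 2 (Optimal delay and localization).** *Under (2),*
$$D^*\sim\frac{\log A}{I}+\frac{h}{1-\alpha}.$$
*Algorithm 1 with the likelihood score has $\mathrm{EDD}(\nu)\sim D^*$. With either score,*
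$$\inf_\tau\mathbb E_\tau\big[J(\hat\Omega,\Omega)\mid\nu>\tau\big]\to1 .$$

The second term can be read as the mean wait for the first quiet period. Not knowing the region costs nothing at first order. Spillover also leaves no residual localization error, although the fraction of background events tends to zero. Substituting Theorem 1 gives two consequences.

**Corollary 1.** *Assume (2) and $\rho<1$.*

1. *If $\log A=o(\varepsilon^{\rho-1})$, then $D^*\sim h/\varepsilon$, whatever the value of $A$, and $D^*/(L/I)\to\infty$.*
2. *Let $\mu_1>\mu_0$ and $L\ge1/\varepsilon$. Enlarge $\Omega$ or increase $\mu_1$, so that the index becomes $\rho'>\rho$. Then $D^*$ is multiplied by $\varepsilon^{\rho-\min(\rho',1)+o(1)}$, which tends to infinity.*

In the first statement, the first visit to low activity supplies all the evidence required. In the second, a larger change suppresses the quiet periods that would reveal it. For instance, take Example 2 with $m=1$, $\mu_0=0.1$, $\mu_1=1$ and $L\ge1/\varepsilon$. A change on 4% of the domain has optimal delay of order $L\varepsilon^{-0.272}$. The same change on the whole domain has optimal delay of order $L/\varepsilon$.

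Finally, we determine the cost of not modeling the triggering.

**Theorem 3 (Unknown dynamics).** *Under (2), for every $\rho>0$,*
$$D^{\rm free}\asymp\varepsilon^{-1}+\varepsilon^{-\rho}\log A .$$
*Algorithm 1 with the quiet score attains this order, with $\mathrm{EDD}(\nu)\le(1+o(1))h/\varepsilon+C\varepsilon^{-\rho}L$. Consequently,*
$$\frac{D^{\rm free}}{D^*}\asymp\begin{cases}1,&\rho<1,\\ \log(1/\varepsilon),&\rho=1,\\ \varepsilon^{1-\rho},&\rho>1.\end{cases}$$
*In the range of Corollary 1(1), the ratio tends to one.*

In that range, counting events in quiet periods is asymptotically as fast as the best rule that knows both the model and the region. Above the threshold, every rule satisfying (1) is polynomially slower than that rule.

## VI. Conclusion

One index determines how self-excitation affects the detection of a regional base-rate change. It sets the information exponent, marks a phase in which the logarithmic delay law fails, and decides whether the triggering dynamics must be modeled. Localization remains consistent in every phase.

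Two regimes lie outside our analysis. (i) The domain and kernel are fixed, so $\rho<1$ requires a sparse background. If the triggering range shrinks relative to the domain, local quiet zones should replace global quiet periods. (ii) Assumption 1 excludes untapered power-law memory and kernels that vanish between some pairs of locations.

## References

[1] W. Zhou, L. Xie, S. Zhu, "Score-based change-point detection and region localization for spatio-temporal point processes," arXiv:2602.04798, 2026.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika* 41, 1954.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.* 42, 1971.

[4] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.* 13, 1985.

[5] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory* 44, 1998.

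[6] I. V. Nikiforov, "A generalized change detection problem," *IEEE Trans. Inf. Theory* 41, 1995.

[7] G. Fellouris, G. Sokolov, "Second-order asymptotic optimality in multisensor sequential change detection," *IEEE Trans. Inf. Theory* 62, 2016.

[8] C.-D. Fuh, T. L. Lai, "Wald's equations, first passage times and moments of ladder variables in Markov random walks," *J. Appl. Probab.* 35, 1998.

[9] A. G. Hawkes, D. Oakes, "A cluster process representation of a self-exciting process," *J. Appl. Probab.* 11, 1974.

[10] A. Reinhart, "A review of self-exciting spatio-temporal point processes and their applications," *Statist. Sci.* 33, 2018.

[11] S. Li, Y. Xie, M. Farajtabar, A. Verma, L. Song, "Detecting changes in dynamic events over networks," *IEEE Trans. Signal Inf. Process. Netw.* 3, 2017.

[12] H. Wang, L. Xie, Y. Xie, A. Cuozzo, S. Mak, "Sequential change-point detection for mutually exciting point processes," *Technometrics* 65, 2023.

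[13] C. Kresin, B. Baeumer, S. Phillips, "Change point detection and mean-field dynamics of variable productivity Hawkes processes," arXiv:2512.20068, 2025.

[14] T. Jaisson, M. Rosenbaum, "Limit theorems for nearly unstable Hawkes processes," *Ann. Appl. Probab.* 25, 2015.

[15] W. Feller, "Two singular diffusion problems," *Ann. of Math.* 54, 1951.

[16] L. Overbeck, "Estimation for continuous branching processes," *Scand. J. Statist.* 25, 1998.

[17] M. Ben Alaya, A. Kebaier, "Parameter estimation for the square-root diffusions: ergodic and nonergodic cases," *Stoch. Models* 28, 2012.

[18] K. Kanazawa, D. Sornette, "Nonuniversal power law distribution of intensities of the self-excited Hawkes process: a field-theoretical approach," *Phys. Rev. Lett.* 125, 2020.

[19] F. Gao, Y. Wang, L. Zhu, "Hydrodynamic and stochastic limits of space-time Hawkes processes," arXiv:2610.31604, 2026.

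[20] M. Herrera-Marín, "Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes," arXiv:2609.38268, 2026.

[21] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.

## Appendix

A history $H$ is a finite set of pairs (age, location), and $\mathcal H_t$ is the history at time $t$. We regard $X$, $Z$ and $\iota$ as functions of the history. Note that $\iota\asymp1/(1+X)$. We write $\mathbb E_H$ for the post-change dynamics started from $H$, under which $\mathcal H_t$ is strong Markov.

We use the cluster representation [9]. Background events form a Poisson process, and each event independently produces a Poisson process of children with intensity $\alpha\kappa$. This has three consequences.

- Enlarging the initial history adds independent events to the future.
- Clusters rooted after time $t$ are independent of the observations up to $t$.
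- From an empty start, generation $j$ has mean density at most $C\alpha^j\pi$. Hence the mean intensity and $\mathbb EX_t$ are at most $C/\varepsilon$.

### A. Proof of Lemma 1

Consider any law whose intensity satisfies
$$g\,(\tilde\lambda_1-\tilde\lambda_0)(\lambda-\tilde\lambda_0)\le0. \tag{3}$$
For the likelihood score this holds under $\mathbb P_\infty$. For the quiet score it holds whenever $\mu_0\le\lambda\le\mu_0+\eta$ on $\{g=1\}$, and hence throughout $\mathcal N$, which contains $\mathbb P_\infty$.

For a union of cells $E$, the process $\exp\ell_{l,t}(E)$ has drift
$$e^{\ell_{l,t}(E)}\int_E g\,(\tilde\lambda_1-\tilde\lambda_0)(\lambda/\tilde\lambda_0-1)\,ds\le0,$$
so it is a nonnegative supermartingale. Put $q=2e^{-L^{0.9}}\le1/4$. By Ville's inequality and a union bound, the test started at $l$ raises an alarm with probability at most $2^ne^{-\gamma}=q/(2A)$, conditionally on the past at $l$. Hence $\mathbb P(\nu\le t)\le(t+1)q/(2A)\le t/(4A)$ for $t\ge1$. This proves the lemma. ∎

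We also need a conditional version. Let $G(t)=\mathbb P(\nu>t)$, which equals $1$ for $t\le0$. An alarm in $(t,t+A]$ comes from one of at most $2A$ tests started after $t-A$. Thus $G(t)-G(t+A)\le qG(t-A)$. Induction in steps of $A$, using $1-2q\ge1/2$, shows that under (3)
$$G(t+A)\ge(1-2q)G(t)\qquad\text{for all real }t. \tag{4}$$

### B. Estimates for a Single Cluster

Write $(\kappa*f)(t)=\int_0^t\kappa_rf(t-r)\,dr$. Let $R(t,s',s)$ be the density of $\sum_{j\ge1}\kappa^{*j}$.

**Lemma 2.** *For some $\beta_1\in(0,\beta)$, $|R(t,s',s)-\phi(s)\pi(s')/m|\le Ce^{-\beta_1t}$.*

*Proof.* The function $p(r,s',s)=\kappa(r,s',s)\phi(s')/\phi(s)$ is a probability density in $(r,s')$. The Markov renewal process with this transition density, started by a jump to $s$ at time $0$, has jump density $R(t,s',s)\phi(s')/\phi(s)$. Its embedded chain has invariant density $\pi\phi$ and mean holding time $m$. Its stationary version therefore has jump density $\pi\phi/m$.

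Since $\int_a^\infty k\le k(a)/\beta$, the rate of jumps into $ds'$ is at least $c\,ds'$ at every age and location. We can thus couple the two versions so that they make a common jump at an exponential time of rate $c$ and agree afterwards.

In each version, the jump density at $(t,s')$ equals $\mathbb E\sum_{t_j<t}p(t-t_j,s',s_j)$, and terms from the coupling time onward cancel. Holding times have bounded densities, so the conditional mean number of jumps in a unit interval is bounded. Hence, for $l\ge0$, the mean number of uncoupled jumps in $[l,l+1)$ is at most $Ce^{-cl}$. Jumps at times $\le0$ contribute at most $Ce^{-\beta t}$. Summing with $p(r,\cdot,\cdot)\le Ce^{-\beta r}$ proves the claim. ∎

A *source of size* $\theta>0$ is either $f(r,s)=\theta\alpha\kappa(r,s_0,s)$ for some $s_0\in\mathcal S$, or $f(r,s)=\theta k(r)$. The functional $F(H)=\sum_{(a,s)\in H}f(a,s)$ is then $\theta Z(s_0)$ or $\theta X$.

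Let $u(t,s)=1-\mathbb Ee^{-F}$, where $F$ is evaluated on an event of age $t$ at $s$ together with its descendants. The Poisson Laplace functional gives
$$w:=-\log(1-u)=f+\alpha\,\kappa*u. \tag{5}$$
Define
$$\Psi(t)=\int_t^\infty\langle\mu_\Omega,u(r)\rangle\,dr,\qquad\Psi_0(t)=\int_t^\infty\langle\mu_0,u(r)\rangle\,dr .$$

**Lemma 3.** *Fix $\theta_1$. For small $\varepsilon$, the following hold for all sources of size $\theta\le\theta_1$, with constants that may depend on $\theta_1$.*

*(a) $u(t,s)\le Ce^{-c\varepsilon t}/(1+t)$.*

*(b) With $B_0=m^{-1}\int_0^\infty\langle\pi,f\rangle\asymp\theta$,*
$$\Psi(0)=\rho\log\Big(1+\frac{B_0}{2\varepsilon}\Big)+O(\theta),\qquad e^{\Psi(t)}\le C\Big(1+\frac1{\varepsilon(1+t)}\Big)^{\rho}.$$

*(c) Fix $\theta$, $s_0$ and $v>0$, and let $\varepsilon\to0$. Then $\varepsilon^{-\rho}e^{-\Psi(0)}$ has a finite positive limit, and*
$$e^{-\Psi(v/\varepsilon)}\to(1-e^{-v/m})^{\rho},\qquad e^{-\Psi_0(v/\varepsilon)}\to(1-e^{-v/m})^{\rho_0}.$$

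*Proof. Step 1: Reduction to two scalar functions.* Put $d=w-\alpha u\ge0$ and $x(t)=\langle\pi,d(t)\rangle$. Equation (5) reads $w=f+\kappa*(w-d)$, so $w=f+R*(f-d)$.

Pair (5) with $\pi$ and integrate in time. Since $\alpha<1$ and $u\le w$, the function $w$ is integrable, and $\int_0^\infty x=\int_0^\infty\langle\pi,f\rangle$. Define
$$B(t)=\frac1m\int_t^\infty x,\qquad y(t)=\theta e^{-\beta_1t}+\int_0^te^{-\beta_1(t-r)}x(r)\,dr,\qquad P=B+\frac ym .$$
Then $B(0)=B_0$. Also $B>0$, because a cluster can survive arbitrarily long. Lemma 2 and differentiation give
$$w=\phi B+O(y),\qquad B'=-x/m,\qquad y'=x-\beta_1y,\qquad P'=-\beta_1y/m. \tag{6}$$
In particular, $P$ decreases, $w\le CP\le C\theta$, and $\int_t^\infty(x+y)\le CP(t)$.

Since $d=\varepsilon u+(w-u)$, we have
$$cw^2\le d\le\varepsilon w+w^2/2,\qquad d=\varepsilon w+w^2/2+O(\varepsilon w^2+w^3). \tag{7}$$
By (6) and the lower bound in (7), $P^2\le C(x+y)$. Therefore
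$$\int_t^\infty(y+P^2)\le CP(t),\qquad P(t)\le C/\sqrt t . \tag{8}$$

*Step 2: Controlling the ratio $z=y/B$.* From (6) and (7),
$$z'=-\beta_1z+\frac xB\Big(1+\frac zm\Big)\le-\beta_1z+C(\varepsilon+P)(1+z)^2. \tag{9}$$
Choose $z_0\ge1$ bounding $\theta/B_0$. By (9), there is $\delta>0$ with the following property for small $\varepsilon$: if $z(t_1)\le z_0$ and $P(t_1)\le\delta$, then $z\le z_0$ on $[t_1,\infty)$.

We claim that such a time exists with $t_1\le C$ and $B(t_1)\asymp\theta$. For $\theta$ at most a small constant $\theta_0$, take $t_1=0$. Larger sizes are treated in Step 4.

*Step 3: Integration.* For $t\ge t_1$ we have $P\asymp B$. Equations (6) and (7), with the normalization of $\phi$, give
$$x=B(\varepsilon+B/2)\big(1+O(z+B)\big).$$
Hence
$$\frac{d}{dt}\log\Big(1+\frac{2\varepsilon}B\Big)=\frac\varepsilon m\big(1+O(z+B)\big),\qquad -\frac{d}{dt}\log\Big(1+\frac B{2\varepsilon}\Big)=\frac B{2m}+O(y+B^2).$$
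By (8) and (9), $\int_{t_1}^t(z+B)\le C(1+\sqrt t+\varepsilon t)$. Integrating the first identity gives
$$\frac1{B(t)}=\frac{e^{\varepsilon\tilde t/m}}{B(t_1)}+\frac{e^{\varepsilon\tilde t/m}-1}{2\varepsilon},\qquad 0\le\tilde t=t+O(1+\sqrt t+\varepsilon t). \tag{10}$$
It follows that
$$B(t)\le\frac{Ce^{-c\varepsilon t}}{t+1/\theta},\qquad\text{and}\qquad B(t)\ge\frac c{t+1/\theta}\quad\text{if }t\le1/\varepsilon. \tag{11}$$
Now integrate the second identity over $[t,\infty)$. Using $u=\phi B+O(y+B^2)$ and (8), we obtain
$$\Psi(t)=\rho\log\Big(1+\frac{B(t)}{2\varepsilon}\Big)+O(B(t)). \tag{12}$$
The same holds for $\Psi_0$ with $\rho_0$.

*Step 4: Sizes in $(\theta_0,\theta_1]$.* The functions $w$, $d$ and $B$ increase with $\theta$. So (11) at size $\theta_0$ gives $B(t)\ge c/(1+t)$ on $[0,1/\varepsilon]$. By (8), $P\le\delta$ after a bounded time. Since $\int y\le C$ while $\int dt/(1+t)$ diverges, there is a later bounded time $t_1$ with $y(t_1)\le B(t_1)$. This proves the claim of Step 2. On $[0,t_1]$ we have $B\asymp1$, so (11), (12) and $u\le CB$ hold there as well.

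*Step 5: Conclusion.* Parts (a) and (b) follow from (11) and (12). By (10), $B(v/\varepsilon)/(2\varepsilon)\to1/(e^{v/m}-1)$, which gives the two displayed limits in (c).

For fixed $t$, Gronwall's inequality applied to (5) shows that $u$ and $B$ converge on $[0,t]$ as $\alpha\to1$. The limit of $B(t)$ is positive by (11). By (12),
$$\Psi(0)+\rho\log\varepsilon=\int_0^t\langle\mu_\Omega,u\rangle+\rho\log\big(\varepsilon+B(t)/2\big)+O(1/t).$$
The upper and lower limits of the left side are thus finite and differ by $O(1/t)$. Letting $t\to\infty$ completes the proof. ∎

As functions of $\theta$, $u$ increases and $u/\theta$ decreases. Lemma 3 with $\theta_1=1$ therefore gives, for **all** $\theta>0$ and $0\le t\le\infty$,
$$u(t,s)\le C(1+\theta)\frac{e^{-c\varepsilon t}}{1+t},\qquad e^{\Psi(t)-\Psi(0)}\le C\left(\frac{\varepsilon+(1+t)^{-1}}{\varepsilon+\min(\theta,1)}\right)^{\rho}. \tag{13}$$

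### C. Proof of Theorem 1

For $z\ge0$,
$$\mathrm{KL}(\mu_1+z\|\mu_0+z)=\int_{\mu_0}^{\mu_1}\frac{\mu_1-a}{a+z}\,da=\int_0^\infty\omega(\theta)e^{-\theta z}d\theta,$$
where $\omega(\theta)=\int_{\mu_0}^{\mu_1}(\mu_1-a)e^{-\theta a}da$. This weight is positive and continuous, decays exponentially, and has $\omega(0)=(\mu_1-\mu_0)^2/2$.

Use the source $\theta\alpha\kappa(r,s_0,s)$, for which $B_0=\theta\alpha\pi(s_0)/m$. Since $\mathbb E_\emptyset e^{-F(\mathcal H_t)}=e^{\Psi(t)-\Psi(0)}$,
$$I=\int_\Omega\int_0^\infty\omega(\theta)\,e^{-\Psi(0)}\,d\theta\,ds_0 .$$

If $\rho<1$, then (13) gives $\varepsilon^{-\rho}e^{-\Psi(0)}\le C\min(\theta,1)^{-\rho}$. Lemma 3(c) and dominated convergence prove the claim.

If $\rho\ge1$, fix a small $\delta>0$. Sizes $\theta>\delta$ contribute $O(\varepsilon^\rho)$, which is negligible. By Lemma 3(b), the remaining sizes contribute
$$(1+O(\delta))\,\omega(0)\int_\Omega\int_0^\delta\Big(1+\frac{\theta\alpha\pi(s_0)}{2m\varepsilon}\Big)^{-\rho}d\theta\,ds_0 .$$
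The inner integral is asymptotic to $2m\varepsilon/((\rho-1)\pi(s_0))$ if $\rho>1$, and to $2m\varepsilon\log(1/\varepsilon)/\pi(s_0)$ if $\rho=1$. Let $\delta\to0$. ∎

### D. A Wald Identity and a Change of Measure

Let $\zeta(H)$ be either $\iota(H)$ or $e^{-\theta_*X(H)}$ for a fixed $\theta_*>0$. In both cases $\zeta=\int e^{-F}d\varpi$ for a finite measure $\varpi$ on sources. Put $\bar\zeta=\int e^{-\Psi(0)}d\varpi$. In the first case $\bar\zeta=I$, and in the second $\bar\zeta\asymp\varepsilon^\rho$.

Let $H[a,b]$ be the random history formed by pre-change clusters whose roots have ages in $[a,b]$. Put $u_*=\varepsilon^{\rho-1}$ if $\rho<1$, and $u_*=\log^2(1/\varepsilon)$ otherwise.

**Lemma 4.** *There is a function $U\ge0$ on histories, increasing and subadditive under unions, with the following properties.*

*(a) For every bounded stopping time $\sigma$,*
$$\bar\zeta\,\mathbb E_H\sigma=\mathbb E_H\int_0^\sigma\zeta(\mathcal H_t)\,dt+U(H)-\mathbb E_HU(\mathcal H_\sigma).$$

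*(b) If $\rho<1$, then $U\le CX^{1-\rho}$. If $\rho\ge1$, then $U\le C\log(1/\varepsilon)\log((2+X)/\varepsilon)$.*

*(c) $\mathbb EU(H[a,b])\le Cu_*e^{-c\varepsilon a}$.*

*(d) Let $\rho<1$. Then $\mathbb EU(H[0,b])\le(h+o(1))\bar\zeta/\varepsilon$ uniformly in $b$. For fixed $K$, $\mathbb EU(H[0,K/\varepsilon])=(h_K+o(1))\bar\zeta/\varepsilon$, where $h_K\to h$ as $K\to\infty$.*

*Proof.* The cluster representation gives
$$\mathbb E_H\zeta(\mathcal H_t)=\int e^{\Psi(t)-\Psi(0)-\xi_H(t)}d\varpi,$$
where
$$\xi_H(t)=\sum_{(a,s)\in H}\Big[f(a+t,s)+\alpha\int_0^t\big(\kappa_{a+r}u(t-r)\big)(s)\,dr\Big].$$
Since $k(a+r)\le k(a)e^{-\beta r}$, (13) implies
$$\xi_H(t)\le C(1+\theta)X(H)\,e^{-c\varepsilon t}/(1+t).$$
In particular, $\mathbb E_H\zeta(\mathcal H_t)\to\bar\zeta$. Define
$$U(H)=\int_0^\infty\big[\mathbb E_\emptyset\zeta(\mathcal H_t)-\mathbb E_H\zeta(\mathcal H_t)\big]dt=\int\!\!\int_0^\infty e^{\Psi(t)-\Psi(0)}\big(1-e^{-\xi_H(t)}\big)\,dt\,d\varpi .$$
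It is nonnegative, increasing and subadditive, because $\xi_H$ is nonnegative and additive in $H$.

(a) By monotone convergence and the strong Markov property,
$$U(H)-\mathbb E_HU(\mathcal H_\sigma)=\lim_{T\to\infty}\mathbb E_H\int_0^T\big[\zeta(\mathcal H_{\sigma+t})-\zeta(\mathcal H_t)\big]dt=\lim_{T\to\infty}\mathbb E_H\int_T^{T+\sigma}\zeta-\mathbb E_H\int_0^\sigma\zeta .$$
Condition on the past at a deterministic upper bound for $\sigma$. Bounded convergence then shows that the first term tends to $\bar\zeta\,\mathbb E_H\sigma$.

(b) Let $\rho<1$. Apply (13) and integrate over sources to get
$$U\le C\int_0^\infty(t^{-\rho}+\varepsilon^\rho)\min(1,Xe^{-c\varepsilon t}/t)\,dt\le CX^{1-\rho}.$$
For the first term we split the integral at $t=X$. For the second we used $\min(1,v)\le v^{1-\rho}$.

Let $\rho\ge1$. Since $e^{\Psi(t)-\Psi(0)}\le1$, the exponent in (13) may be lowered to $1$. Therefore
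$$U\le C\log(1/\varepsilon)\int_0^\infty\big(\varepsilon+(1+t)^{-1}\big)\min(1,Xe^{-c\varepsilon t})\,dt,$$
which gives the stated bound.

(c) The Poisson Laplace functional gives
$$\mathbb EU(H[a,b])=\int\!\!\int_0^\infty e^{\Psi(t)-\Psi(0)}\big(1-e^{\Psi_0(t+b)-\Psi_0(t+a)}\big)\,dt\,d\varpi. \tag{14}$$
The last factor is at most $C(1+\theta)e^{-c\varepsilon(t+a)}$. This is trivial if $\varepsilon(t+a)\le1$, and follows from (13) otherwise. Integrate as in (b).

(d) Substitute $t=v/\varepsilon$ in (14). After multiplication by $\varepsilon^{-\rho}$, the integrand is dominated by the integrable function
$$C(1+\theta)\min(\theta,1)^{-\rho}(1+1/v)^\rho e^{-cv}.$$
Lemma 3(c) and dominated convergence show that $\varepsilon\,\mathbb EU(H[0,K/\varepsilon])/\bar\zeta$ tends to
$$h_K=\int_0^\infty(1-e^{-v/m})^{-\rho}\left[1-\Big(\frac{1-e^{-v/m}}{1-e^{-(v+K)/m}}\Big)^{\rho_0}\right]dv .$$
This increases to $h$ as $K\to\infty$. Dropping $\Psi_0(t+b)$ from (14) and repeating the argument gives the uniform upper bound. ∎

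For a predictable gate $g$, let $\mathbb P^*_\tau$ agree with $\mathbb P_\tau$, except that its intensity is $\mu_0+Z$ whenever $g=1$. If $g\equiv1$, then $\mathbb P^*_\tau=\mathbb P_\infty$. Define
$$\Lambda_t=\int_\tau^{\tau+t}g_r\iota_r\,dr,\qquad\sigma_a=\inf\{t:\Lambda_t\ge a\}.$$

**Lemma 5.** *For every stopping time $\nu$ and all $a,b>0$,*
$$\mathbb P_\tau(\nu-\tau\le\sigma_a\wedge b\mid\nu>\tau)\le e^{a+a^{2/3}}\,\mathbb P^*_\tau(\nu-\tau\le b\mid\nu>\tau)+Ca^{-1/3}.$$

*Proof.* The two laws agree up to $\tau$. Afterwards their log-likelihood ratio is $\Lambda+M$ under $\mathbb P_\tau$, where $M$ is a martingale. The ratio of intensities lies between positive constants, so $\langle M\rangle\le C\Lambda$. By Doob's inequality, $M$ exceeds $a^{2/3}$ by time $\sigma_a\wedge b$ with probability at most $Ca^{-1/3}$. Off that event, the likelihood ratio at that time is at most $e^{a+a^{2/3}}$. ∎

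### E. Proof of Theorem 2

Write $D=L/I+h/\varepsilon$. Theorem 1 and (2) imply
$$D+L\varepsilon^{-\rho}=o(A),\qquad u_*\le CID,\qquad \log D=o(ID). \tag{15}$$
If $\rho\ge1$, they also imply $u_*=o(L)$.

In Steps 1–3, $\nu$ is the rule of Algorithm 1 with either score. There $\mathbb E$ means $\mathbb E_\tau[\,\cdot\mid\nu>\tau]$, and all estimates are uniform in $\tau$.

*Step 1: The history at the change.* Split $\mathcal H_\tau$ into blocks of clusters whose roots have ages in $[jA,(j+1)A)$. Block $j$ is independent of the event $\{\nu>\tau-(j+1)A\}$, which contains $\{\nu>\tau\}$. Subadditivity, monotonicity and (4) give
$$\mathbb EU(\mathcal H_\tau)\le\sum_{j\ge0}(1-2q)^{-(j+1)}\,\mathbb E_\infty U\big(H[jA,(j+1)A]\big).$$
Since $q\to0$ and $\varepsilon A\to\infty$, Lemma 4(c) shows that the terms with $j\ge1$ sum to $o(u_*)$. By Lemma 4(c) and (d),
$$\mathbb EU(\mathcal H_\tau)\le(1+o(1))\,h\bar\zeta/\varepsilon+o(L). \tag{16}$$

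*Step 2: Upper bounds on the delay.* After the change, $\ell$ has drift density $\vartheta=\Delta\lambda-g(\tilde\lambda_1-\tilde\lambda_0)$. For the likelihood score, $\vartheta$ equals $\mathrm{KL}(\tilde\lambda_1\|\tilde\lambda_0)$ on $\Omega$ and $-\mathrm{KL}(\tilde\lambda_0\|\tilde\lambda_1)$ off $\Omega$. For the quiet score, $0\le Z\le\eta$ when $g=1$. These two expressions, multiplied by $g$, are then a lower bound on $\Omega$ and an upper bound off $\Omega$. In both cases,
$$\vartheta\asymp\chi\text{ on }\Omega,\qquad-\vartheta\asymp\chi\text{ off }\Omega,\qquad\Delta^2\lambda\le C\chi,\qquad|\Delta|\le C,\qquad g\iota\asymp\chi. \tag{17}$$

Choose unions of cells $\Omega_n$ with $|\Omega_n\triangle\Omega|\to0$. By (17), the drift of $\ell(\Omega_n)$ is $(1+o(1))\int_\Omega\vartheta\,ds$.

Run consecutive tests of length $A$, the first starting at $\lceil\tau\rceil$. Let $\nu'$ be the first time that the current test's value of $\ell(\Omega_n)$ reaches $\gamma$. Then $\nu\le\nu'$. Put $\sigma=\min(\nu'-\tau,T)$ for a finite $T$. At most $1+\sigma/A$ tests start by time $\tau+\sigma$, and each contributes at most $\gamma+C$. The drift before $\lceil\tau\rceil$ is bounded. Optional stopping therefore gives
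$$\mathbb E\int_\tau^{\tau+\sigma}\!\!\int_\Omega\vartheta\,ds\,dt\le(1+o(1))\,L\,(1+\mathbb E\sigma/A). \tag{18}$$

For the likelihood score, the inner integral is $\iota$. Lemma 4(a), (16) and (18) give
$$I\,\mathbb E\sigma\le(1+o(1))\big[L(1+\mathbb E\sigma/A)+hI/\varepsilon\big].$$
Since $L/(AI)\to0$, we can rearrange and let $T\to\infty$. This gives $\mathrm{EDD}(\nu)\le(1+o(1))D$.

For the quiet score, take $\zeta=e^{-\theta_*X}$. Between events, $\zeta$ increases at rate at least $\theta_*\beta X\zeta$. Each event reduces it by at most $\zeta$, and events occur at total rate at most $\max(\mu_0,\mu_1)+C_\kappa X$. Choose $\theta_*$ so that
$$\theta_*\beta X-\max(\mu_0,\mu_1)-C_\kappa X\ge1\qquad\text{whenever }\bar CX>\eta .$$
The drift of $\zeta$ is then at least $\zeta-Cg$. Since $0\le\zeta\le1$, (17) and (18) give
$$\mathbb E\int_\tau^{\tau+\sigma}\zeta\le1+C\,\mathbb E\int_\tau^{\tau+\sigma}g\le CL(1+\mathbb E\sigma/A).$$
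Apply Lemma 4(a) with $\bar\zeta\asymp\varepsilon^\rho$, and use (15) and (16). As before, we obtain
$$\mathrm{EDD}(\nu)\le(1+o(1))h/\varepsilon+CL\varepsilon^{-\rho}. \tag{19}$$

For both scores $\mathbb E\sigma=o(A)$. Hence (17) and (18) also give $\mathbb E(\Gamma_\nu-\Gamma_\tau)\le CL$.

*Step 3: Localization.* Use Lemma 5 with the algorithm's gate, $a=L^{0.8}$ and $b=A$. The law $\mathbb P_\tau^*$ satisfies (3), so (4) bounds the probability on the right side by $4e^{-L^{0.9}}$. Also $\nu-\tau\le A$ with probability tending to one, by Markov's inequality. Thus $\Gamma_\nu-\Gamma_\tau\ge cL^{0.8}$ with probability tending to one. On this event, for large $L$, we have $\hat t\ge\tau$ and $\Gamma_\nu-\Gamma_{\hat t}=L^{3/4}$.

Let $M_t(Q)$ be the martingale part of $\ell_{\tau,t}(Q)$, and put $S=\sum_Q\sup_{\tau\le t\le\nu}|M_t(Q)|$. Doob's inequality and (17) give
$$\mathbb ES\le C\sum_Q\sqrt{|Q|L}=C\sqrt{nL}=O(L^{5/8}).$$
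The set $\hat\Omega$ maximizes $\ell_{\hat t,\nu}$ over unions of cells. On the event above, (17) therefore yields
$$0\le\ell_{\hat t,\nu}(\hat\Omega)-\ell_{\hat t,\nu}(\Omega_n)\le L^{3/4}\big(C|\Omega_n\triangle\Omega|-c|\hat\Omega\triangle\Omega|\big)+2S .$$
So $|\hat\Omega\triangle\Omega|\to0$ in probability. The Jaccard claim follows, since $0\le1-J\le\min(1,|\hat\Omega\triangle\Omega|/|\Omega|)$.

*Step 4: Every rule must wait for information.* Now let $\nu$ be any rule with ARL at least $A$, and take $g\equiv1$ and $\zeta=\iota$. Truncating $\nu$ does not increase its EDD. We may therefore assume that $\nu$ is bounded and $\mathbb E_\infty\nu\ge A/2$.

Fix a large $K$, on which the constants below do not depend. Put $b=KD$ and $L'=\log(A/D)$. By (15), $L'\to\infty$ and $L'=L-o(ID)$. Let $a$ range over
$$\mathcal A=[(1-2/K)L',\ (1-1/K)L'].$$

Draw $\tau$ with density $\mathbb P_\infty(\nu>\tau)/\mathbb E_\infty\nu$. The average of $\mathbb P_\infty(\nu-\tau\le b\mid\nu>\tau)$ is $\mathbb E_\infty(\nu\wedge b)/\mathbb E_\infty\nu$, which is at most $2Ke^{-L'}$. By Lemma 5, the averaged post-change probability of $\{\nu-\tau\le\sigma_a\wedge b\}$ tends to zero, uniformly on $\mathcal A$. Writing $T_a(H)=\mathbb E_H(\sigma_a\wedge b)$, we obtain
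$$\mathrm{EDD}(\nu)\ge\frac1{\mathbb E_\infty\nu}\,\mathbb E_\infty\int_0^\nu T_a(\mathcal H_t)\,dt-o(D).$$

The function $T_a$ is bounded by $b$. It is increasing in $H$, because additional events reduce $\iota$. Replacing $\mathcal H_t$ by $\mathcal H_{t+K/\varepsilon}$ changes the integral by at most $bK/\varepsilon$. Moreover, $\mathcal H_{t+K/\varepsilon}$ contains a copy of $H[0,K/\varepsilon]$ that is independent of $\{\nu>t\}$. Since $\varepsilon A\to\infty$,
$$\mathrm{EDD}(\nu)\ge\mathbb ET_a(H[0,K/\varepsilon])-o(D), \tag{20}$$
uniformly in $\nu$ and $a\in\mathcal A$.

*Step 5: The time needed to collect that information.* Start the post-change process from $H[0,K/\varepsilon]$, and put $\varsigma_a=\sigma_a\wedge b$. Lemma 4(a) gives
$$I\,\mathbb E\varsigma_a=\mathbb E\Lambda_{\varsigma_a}+\mathbb EU(H[0,K/\varepsilon])-\mathbb EU(\mathcal H_{\varsigma_a}). \tag{21}$$
The right side is at most $L+Cu_*\le CID$. Hence $\mathbb P(\sigma_a>b)\le C/K$ and $\mathbb E\Lambda_{\varsigma_a}\ge(1-C/K)L'$. It remains to bound the last term of (21).

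Suppose $\rho\ge1$. The activity at $\varsigma_a$ is at most the total number of events up to time $b$, whose mean is at most $C(b+K/\varepsilon)/\varepsilon$. Lemma 4(b) and Jensen's inequality give
$$\mathbb EU(\mathcal H_{\varsigma_a})\le C\log(1/\varepsilon)\log(KL/\varepsilon)=o(L).$$

Suppose $\rho<1$. By Lemma 4(b), Hölder's inequality and $\mathbb EX_b\le C/\varepsilon$,
$$\mathbb E[U(\mathcal H_b);\,\sigma_a>b]\le C\varepsilon^{\rho-1}K^{-\rho}\le CK^{-\rho}ID .$$
For the event $\{\sigma_a\le b\}$, average over $a\in\mathcal A$ along each sample path and distinguish two cases.

- If $X\le1/(K\varepsilon)$ at time $\sigma_a$, then $U\le CK^{\rho-1}ID$.
- If $X>1/(K\varepsilon)$, substitute $t=\sigma_a$, so that $da=\iota_t\,dt$. Here $U\iota\le CX^{-\rho}\le CK^\rho I$. These levels contribute at most $CK^\rho Ib/|\mathcal A|$ to the average. This is $o(ID)$, because $|\mathcal A|=L'/K\to\infty$.

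Taking expectations, we find a deterministic $a\in\mathcal A$ with
$$\mathbb EU(\mathcal H_{\varsigma_a})\le\big(CK^{-\rho}+CK^{\rho-1}+o(1)\big)ID .$$

Insert these estimates into (20) and (21), using Lemma 4(d) when $\rho<1$. Take the limit (2), and then let $K\to\infty$. This gives $\liminf D^*/D\ge1$. Together with Lemma 1 and Steps 2 and 3, it proves the theorem. ∎

### F. Proof of Theorem 3

The upper bound follows from Lemma 1 and (19). Since $\mathbb P_\infty\in\mathcal N$, we have $D^{\rm free}\ge D^*$. For $\rho<1$, Theorems 1 and 2 then give the lower bound, and also the limit of the ratio in the range of Corollary 1(1).

Let $\rho\ge1$. Define $\mathbb P^\circ\in\mathcal N$ by clipping the intensity $\mu_\Omega+Z$ to the interval $[\mu_0,\mu_0+\bar CX]$. We have $c_\kappa X/2\le Z\le C_\kappa X$ and $\bar C>C_\kappa$, so clipping occurs only when $X$ is below a constant. The instantaneous Kullback–Leibler rate of $\mathbb P_0$ relative to $\mathbb P^\circ$ is therefore at most $Ce^{-X}$. By (13), their divergence on $[0,t]$ is at most
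$$C\int_0^t\big(\varepsilon+(1+r)^{-1}\big)^\rho dr\le C\big(\varepsilon^\rho t+\log(1/\varepsilon)\big).$$

Let $\nu$ satisfy (1) and have finite EDD, and put $t=\max(1,2\,\mathrm{EDD}(\nu))$. Then $\mathbb P_0(\nu\le t)\ge1/2$, while $\mathbb P^\circ(\nu\le t)\le t/(4A)$. By the data-processing inequality, the divergence is at least $\frac12\log(A/t)$.

If $t\le\sqrt A$, the two bounds and (2) give $t\ge cL\varepsilon^{-\rho}$. If $t>\sqrt A$, the same inequality follows directly from (2). Thus $D^{\rm free}\ge cL\varepsilon^{-\rho}$, and this term dominates $1/\varepsilon$. The stated ratios now follow from Theorems 1 and 2. ∎
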